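\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{Example}[theorem]{Example}
\newenvironment{example}{\begin{Example}\rm}{~~$\square$\end{Example}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sym}{\mathbb{S}^{[m,n]}}
\newcommand{\rR}{\rho_{\R}}
\newcommand{\rC}{\rho_{\C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The Outermost Eigenring of a Real Symmetric Tensor Has a Real Eigenvector Through Order Eight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complex eigenvalues of a real symmetric tensor of order $m\ge3$, defined by $\A\x^{m-1}=\lambda\x$ with $\x^\dagger\x=1$, form concentric circles called eigenrings. We ask whether the outermost ring must have a real eigenvector. In every dimension $n\ge2$, it must if and only if $m\le8$. More precisely, its radius is at most $\max\{1,2^{m/2-1}/m\}$ times the real spectral norm, and this constant is attained. For positive semidefinite tensors of even order the threshold moves from eight to ten. We also give a local convergence theory for the complex shifted power method of Kolda and Mayo. If $m\le8$ or $n\le3$, then for almost every tensor and all large shifts, the method converges to the outermost ring from a nonempty open set of starting vectors. If $m\ge9$ and $n\ge4$, there is a nonempty open set of tensors for which, whatever the shift, convergence to an eigenvector of that ring has probability zero.
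\end{abstract}

\section{Introduction}

Real eigenpairs of symmetric tensors, introduced by Qi \cite{Qi05} and Lim \cite{Li05}, are the stationary points of a homogeneous polynomial on the sphere. The one of largest magnitude gives the spectral norm and the best rank-1 approximation. Unlike a symmetric matrix, however, a real symmetric tensor can also have eigenvalues that belong only to nonreal eigenvectors. We use the following definition, in which $\dagger$ is the conjugate transpose.

\begin{definition}[\cite{Qi07,KoMa11}]\label{def:evp}
Let $\A$ be a real symmetric tensor of order $m\ge3$ and dimension $n\ge2$. A pair $(\lambda,\x)\in\C\times\C^n$ is an \emph{eigenpair} of $\A$ if
\[
\A\x^{m-1}=\lambda\x\quad\text{and}\quad\x^\dagger\x=1,
\quad\text{where}\quad
(\A\x^{m-1})_j\equiv\sum_{i_2,\dots,i_m}a_{ji_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
\]
The eigenpairs $(e^{i(m-2)\varphi}\lambda,e^{i\varphi}\x)$, $\varphi\in\R$, are \emph{equivalent} to $(\lambda,\x)$, and their eigenvalues form an \emph{eigenring} of radius $|\lambda|$. We call an eigenpair \emph{real} if it is equivalent to one with $\x\in\R^n$.
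\end{definition}

Let $\rC(\A)$ be the largest value of $|\lambda|$ over all eigenpairs, and let $\rR(\A)$ be the largest value over real eigenpairs. We call an eigenpair \emph{dominant} if $|\lambda|=\rC(\A)$.

Kolda and Mayo \cite{KoMa11} developed the shifted symmetric higher-order power method (SS-HOPM), which can compute $\rR(\A)$ from a suitable starting vector. They also proposed a complex version, without a convergence theory, and plotted the eigenrings it finds for a fourth-order tensor. In that plot the one nonreal ring has radius $0.6694$, well inside $\rR(\A)=1.0954$. In this paper, we ask whether this is an accident. \emph{Can a nonreal eigenring enclose all the real ones? If so, can the power method find it?}

The answer depends on the order. We prove that
\begin{equation}\label{eq:main}
\rC(\A)\le\max\{1,\kappa_m\}\,\rR(\A),
\quad\text{where}\quad \kappa_m\equiv\frac{2^{m/2-1}}{m},
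\end{equation}
and that equality is attained for every $m$ and $n$. The sequence $\kappa_m$ increases for $m\ge3$, and $\kappa_8=1$. Thus, through order eight, a real eigenpair is always dominant. From order nine on this can fail, and it is NP-hard to decide whether it fails for a given tensor. We then characterize the nondegenerate eigenpairs that complex SS-HOPM can find. It follows that the method can find a dominant eigenpair of almost every tensor exactly when $m\le8$ or $n\le3$.

We have not found the comparison of $\rC$ with $\rR$ in the literature. Cartwright and Sturmfels \cite{CaSt13} count the eigenpairs and show that a special tensor can have infinitely many eigenrings. The closest question is that of Zhang and Qi \cite{ZhQi12}, who compare $\rR$ with the largest solution of the conjugated problem $\A\x^{m-1}=\lambda\bar\x$. That number is the complex spectral norm (see also Friedland and Wang \cite{FrWa20}), and it can exceed $\rR$ already for $m=3$. The best earlier bound on $\rC$ that we know comes from this direction. By a theorem of Banach \cite{Ba38}, $\rR(\A)$ is the norm of $\A$ as a real multilinear form. Splitting $m-2$ of its arguments into real and imaginary parts, as is standard in the theory of complexification \cite{MuSaTo99}, gives $\rC(\A)\le2^{m/2-1}\rR(\A)$. This does not settle the question for any $m\ge3$, and for $m\ge8$ it is too large by exactly the factor $m$.

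The real SS-HOPM has since been equipped with adaptive shifts \cite{KoMa14} and extrapolation \cite{PoSh23}, and Kileel and Pereira \cite{KiPe19} have strengthened its convergence theory. Complex eigenpairs can be computed by homotopy methods \cite{ChHaZh16}, but we know of no previous analysis of complex SS-HOPM\@. We do not consider H-eigenvalues \cite{Qi05}, which satisfy a different equation.

\section{Preliminaries}

We assume $m\ge3$ and $n\ge2$ everywhere. The unit spheres of $\R^n$ and $\C^n$ are $\Sigma$ and $\Sigma_\C$. The real symmetric tensors of order $m$ and dimension $n$ form the space $\Sym$.

\subsection{Tensors}

We identify $\A\in\Sym$ with the form $f(\x)=\A\x^m\equiv\x^T\A\x^{m-1}$. Its gradient is $m\A\x^{m-1}$ and its Hessian is $m(m-1)\A\x^{m-2}$, where the matrix $\A\x^{m-2}$ is obtained by contracting $m-2$ indices with $\x$. A real eigenvector $\x$ is a stationary point of $f$ on $\Sigma$ with eigenvalue $f(\x)$, and conversely. Hence
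\[
\rR(\A)=\max_{\x\in\Sigma}|f(\x)|.
\]
The maximum defining $\rC(\A)$ exists by compactness. An eigenpair is \emph{isotropic} if $\x^T\x=0$; such a pair is never real.

For an eigenpair $(\lambda,\x)$, choose $\U$ so that $[\,\x\ \ \U\,]$ is unitary, and define
\[
C(\lambda,\x)\equiv\U^\dagger\left((m-1)\A\x^{m-2}-\lambda\I\right)\U .
\]
The matrix $\A\x^{m-2}$ maps $\x$ to $\lambda\x$, so it is block triangular in this basis. If its eigenvalues are $\lambda,\mu_1,\dots,\mu_{n-1}$, then those of $C(\lambda,\x)$ are
\begin{equation}\label{eq:cj}
c_j=(m-1)\mu_j-\lambda,\qquad j=1,\dots,n-1.
\end{equation}
Passing to an equivalent eigenpair rotates all the $c_j$ by the same angle, so the following notions depend only on the equivalence class.

\begin{definition}
An eigenpair is \emph{nondegenerate} if no $c_j$ is zero. A nondegenerate eigenpair is \emph{unstable} if $0$ lies in the convex hull of $c_1,\dots,c_{n-1}$, and \emph{stable} otherwise.
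\end{definition}

For real $\x$, the matrix $C(\lambda,\x)$ is the projected Hessian of \cite{KoMa11}, and stable means positive or negative stable in the terminology used there. The convex hull condition is the classical one that separates the Poincar\'e and Siegel domains for holomorphic vector fields \cite{Ar88}.

\subsection{Trigonometric polynomials}

Let $\mathcal{T}_m$ be the space of linear combinations of $e^{ij\theta}$, $j=-m,-m+2,\dots,m$, that are real for real $\theta$. We write $\|T\|=\max_{\theta\in\R}|T(\theta)|$. The real and imaginary parts of a nonreal eigenvector span a plane, and restricting $f$ to that plane removes the dimension from our problem.

\begin{lemma}\label{lem:plane}
Let $(\lambda,\x)$ be a nonreal eigenpair of $\A\in\Sym$. There are orthonormal $\y_1,\y_2\in\R^n$ for which $T(\theta)=f(\y_1\cos\theta+\y_2\sin\theta)\in\mathcal{T}_m$ has the following property.
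\begin{enumerate}
\item[(a)] If $\x^T\x\ne0$, there is $b>0$ with $T'(ib)=0$ and $|\lambda|=|T(ib)|/(\cosh2b)^{m/2-1}$.
\item[(b)] If $\x^T\x=0$, then $|\lambda|\le\kappa_m\|T-\eta\|$ for every real constant $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
After a change of phase, $\x^T\x\ge0$. Then $\re\x$ and $\im\x$ are orthogonal and $\|\re\x\|\ge\|\im\x\|>0$. Normalize them to obtain $\y_1$ and $\y_2$, and put $\y(\theta)=\y_1\cos\theta+\y_2\sin\theta$. For all complex $\theta$ we have $\y^T\y=1$ and $\y^T\y'=0$.

(a) Here $\|\re\x\|>\|\im\x\|$, so $\y(ib)=\y_1\cosh b+i\y_2\sinh b=\sqrt{\cosh2b}\;\x$ for some $b>0$. At $\theta=ib$, therefore,
\[
\A\y^{m-1}=(\cosh2b)^{m/2-1}\lambda\,\y .
\]
Multiplying on the left by $\y^T$ gives the value of $T(ib)$, and multiplying by $(\y')^T$ gives $T'(ib)=0$.

(b) Here $\y(\theta)=(e^{-i\theta}\x+e^{i\theta}\bar\x)/\sqrt2$. The coefficient of $e^{-im\theta}$ in $T$ is $2^{-m/2}\lambda\,\x^T\x=0$, so $T$ has degree at most $d=m-2$. The coefficient of $e^{-id\theta}$ is $2^{-m/2}m\,\x^\dagger\A\x^{m-1}=\lambda/(2\kappa_m)$. Consequently,
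\[
\frac1{2d}\sum_{j=0}^{2d-1}(-1)^j\bigl(T(\theta+j\pi/d)-\eta\bigr)=\frac{\re(\lambda e^{-id\theta})}{\kappa_m}
\]
for real $\theta$. Maximizing over $\theta$ proves the claim.
\end{proof}

\subsection{Fixed point theory}

We need a standard consequence of the cone argument behind the center-stable manifold theorem \cite{Sh87}. We include the proof because our maps need not be invertible.

\begin{lemma}\label{lem:trap}
Let $\phi$ be continuously differentiable near a fixed point in $\R^N$, and suppose its Jacobian $J$ there has an eigenvalue of modulus greater than $1$. Then the fixed point has a closed neighborhood $V$ such that the points whose orbits stay in $V$ form a set of measure zero.
\end{lemma}

\begin{proof}
Split $\R^N=E_1\oplus E_2$ into the invariant subspaces of $J$ for eigenvalues of modulus at most $1$ and greater than $1$. Choose norms and numbers $1<\sigma_1<\sigma_2$ with $\|J\vv\|\le\sigma_1\|\vv\|$ on $E_1$ and $\|J\vv\|\ge\sigma_2\|\vv\|$ on $E_2$. Use the maximum of these norms on $\R^N$. Let $V$ be a closed ball about the fixed point on which $\phi-J$ has Lipschitz constant at most $\epsilon=(\sigma_2-\sigma_1)/2$.

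Suppose two points of $V$ differ by $(\vv_1,\vv_2)$ with $\|\vv_1\|\le\|\vv_2\|$. Their images differ by $(\vv_1',\vv_2')$ with
\[
\|\vv_1'\|\le(\sigma_1+\epsilon)\|\vv_2\|=(\sigma_2-\epsilon)\|\vv_2\|\le\|\vv_2'\|.
\]
Since $\sigma_2-\epsilon>1$, both orbits can stay in $V$ only if $\vv_2=0$. The closed set in question therefore meets each translate of $E_2$ at most once, and Fubini's theorem applies.
\end{proof}

\section{The outermost eigenring}

By Lemma~\ref{lem:plane}, we must bound a real trigonometric polynomial at a nonreal critical point. At an arbitrary point $ib$, the sharp bound is the inequality $|T(ib)|\le\|T\|\cosh mb$ of Duffin and Schaeffer \cite{DuSc38}. It is of no use here, because $\cosh mb/(\cosh2b)^{m/2-1}$ is unbounded. In \S\ref{sec:crit} we exploit the condition $T'(ib)=0$, and in \S\ref{sec:sharp} we deduce (\ref{eq:main}).

\subsection{Nonreal critical values}\label{sec:crit}

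Our method follows M.~Riesz's proof of Bernstein's inequality \cite{Ri14}: we express the quantity of interest as an alternating weighted sum of real values of $T$. The vanishing derivative lets us take as nodes the extrema of a cosine of degree $m-2$ rather than $m$.

\begin{lemma}\label{lem:crit}
Let $T\in\mathcal{T}_m$ and $b>0$ satisfy $T'(ib)=0$. Put $d=m-2$, $\beta=db$, and $\tau=\coth2b$. Then
\[
|T(ib)|\le R(b)\,\|T\|,
\quad\text{where}\quad
R(b)\equiv\frac{d+\tau\sinh2\beta}{d\cosh\beta+2\tau\sinh\beta}.
\]
\end{lemma}

\begin{proof}
Fix $\gamma\in\R$ and define
\[
q(\theta)=\cosh2b-\cos2\theta,\quad
s=\sin(\gamma+i\beta),\quad c=\cos(\gamma+i\beta),\quad
D=\frac{dc-2i\tau s}{s^2}.
\]
For $G\in\mathcal{T}_m$, let $g(\theta)=G(\theta)/\sin(d\theta+\gamma)$. The function $g/q^2$ has period $\pi$ and is $O(e^{-2|\im\theta|})$ as $|\im\theta|\to\infty$, so its residues modulo $\pi$ sum to zero. It has at most simple poles at the real zeros $\theta_1,\dots,\theta_d$ of $\sin(d\theta+\gamma)$. It has at most double poles at $\pm ib$, with conjugate residues. Since $q'(ib)=2i\sinh2b$ and $q''(ib)/q'(ib)=-2i\tau$, the residue at $ib$ is
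\[
\frac{g'(ib)+2i\tau g(ib)}{q'(ib)^2}=\frac{D\,G(ib)-G'(ib)/s}{4\sinh^22b}.
\]
With $\epsilon_j=\cos(d\theta_j+\gamma)=\pm1$, we obtain
\begin{equation}\label{eq:quad}
\re\left(D\,G(ib)-\frac{G'(ib)}{s}\right)=-\sum_{j=1}^d\epsilon_j\nu_jG(\theta_j),
\qquad \nu_j=\frac{2\sinh^22b}{d\,q(\theta_j)^2}>0.
\end{equation}
The choice $G(\theta)=\cos(d\theta+\gamma)$ evaluates the total weight:
\[
W\equiv\sum_j\nu_j=-\re(Dc+d)=\re\left(\frac{2i\tau c}{s}-\frac{d}{s^2}\right).
\]
Replacing $\gamma$ by $\gamma+\pi$ changes the sign of $D$. By continuity we can thus choose $\gamma$ so that $D\,T(ib)$ is real. Then (\ref{eq:quad}) with $G=T$ gives $|D|\,|T(ib)|\le W\|T\|$. It remains to prove that $D\ne0$ and $W\le R(b)|D|$ for every $\gamma$.

Let $\sigma=\sin^2\gamma\in[0,1]$. We have
\begin{gather*}
|s|^2=\sinh^2\beta+\sigma,\qquad |c|^2=\cosh^2\beta-\sigma,\\
\re(s^2)=\sigma\cosh2\beta-\sinh^2\beta,\qquad \re(2ic\bar s)=\sinh2\beta.
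\end{gather*}
It follows that $|s|^2W=N(\sigma)$ and $|s|^2|D|=M(\sigma)$, where
\begin{align*}
N(\sigma)&=\tau\sinh2\beta-d\cosh2\beta+\frac{2d\sinh^2\beta\cosh^2\beta}{\sinh^2\beta+\sigma},\\
M(\sigma)&=\left((d\cosh\beta+2\tau\sinh\beta)^2+(4\tau^2-d^2)\sigma\right)^{1/2}.
\end{align*}
The endpoint values are
\begin{align*}
N(0)&=\tau\sinh2\beta+d,& M(0)&=d\cosh\beta+2\tau\sinh\beta,\\
N(1)&=\tau\sinh2\beta-d,& M(1)&=d\sinh\beta+2\tau\cosh\beta.
\end{align*}
On $[0,1]$, the function $N$ is convex and $M$ is positive and concave. Thus $D\neq0$, and $N-R(b)M$ is convex. This function vanishes at $\sigma=0$. It is negative at $\sigma=1$ because
\[
N(0)M(1)-N(1)M(0)=\tau(2\tau-d)e^{-\beta}\sinh2\beta+d(d+2\tau)e^{\beta}>0,
\]
where we used $e^{-\beta}\sinh2\beta<e^\beta$. Hence $N\le R(b)M$ on $[0,1]$, as required.
\end{proof}

The next lemma shows where order eight comes from: the derivative in (\ref{eq:hprime}) changes sign as $p=m/2-1$ passes through $3$.

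\begin{lemma}\label{lem:h}
Let $b>0$, $p=m/2-1$, and $u=2b$. If $m\ge4$, then
\begin{equation}\label{eq:h}
\frac{R(b)}{\cosh^pu}<h(u)\equiv\frac{\cosh pu+p\cosh((p-2)u)}{(p+1)\cosh^pu},
\end{equation}
and
\begin{equation}\label{eq:hprime}
h'(u)=\frac{p(p-1)}{p+1}\cdot\frac{\sinh((p-3)u)}{\cosh^{p+1}u}.
\end{equation}
For all $m\ge3$, we have $R(b)/\cosh^pu<\max\{1,\kappa_m\}$.
\end{lemma}

\begin{proof}
Put $a=\tanh u=1/\tau$ and $t=\tanh\beta$, and note that $\beta=pu$. The addition formulas give
\[
\frac{R(b)}{\cosh\beta}=1-\frac{pat^2}{pa+t},
\qquad
\frac{h(u)\cosh^pu}{\cosh\beta}=1-\frac{2pa(t-a)}{(p+1)(1-a^2)}.
\]
Thus (\ref{eq:h}) is equivalent to the positivity of
\[
(p+1)t^2(1-a^2)-2(t-a)(pa+t)=(p-1)(t-a)^2+(p+1)a^2(1-t^2),
\]
which is clear for $p\ge1$. Formula (\ref{eq:hprime}) follows from
\begin{align*}
\left(\frac{\cosh pu}{\cosh^pu}\right)'&=\frac{p\sinh((p-1)u)}{\cosh^{p+1}u},\\
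\left(\frac{\cosh((p-2)u)}{\cosh^pu}\right)'&=\frac{(p-1)\sinh((p-3)u)-\sinh((p-1)u)}{\cosh^{p+1}u}.
\end{align*}
For $4\le m\le8$, the function $h$ is nonincreasing, so $h(u)\le h(0)=1$. For $m\ge9$, it increases to the limit $2^{p-1}/(p+1)=\kappa_m$. Finally, for $m=3$, the first formula of the proof gives $R(b)<\cosh b<\sqrt{\cosh2b}$.
\end{proof}

\subsection{The sharp bound}\label{sec:sharp}

With $z=x_1+ix_2$ and $w=x_1-ix_2$, let $\A_\circ\in\Sym$ be the tensor of the real form
\begin{equation}\label{eq:f0}
f_\circ(\x)=\tfrac12\,zw\,(z^{m-2}+w^{m-2}).
\end{equation}
In polar coordinates on the real $(x_1,x_2)$-plane, $f_\circ=r^m\cos((m-2)\theta)$.

\begin{theorem}\label{thm:main}
Let $\A\in\Sym$ be nonzero, and let $\kappa_m=2^{m/2-1}/m$.
\begin{enumerate}
\item[(a)] Every isotropic eigenpair satisfies $|\lambda|\le\kappa_m\rR(\A)$. Every other nonreal eigenpair satisfies $|\lambda|<\max\{1,\kappa_m\}\rR(\A)$.
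\item[(b)] If $m\le8$, then $\rC(\A)=\rR(\A)$. Every dominant eigenpair is real if $m\le7$, and is real or isotropic if $m=8$.
\item[(c)] If $m\ge9$, then $\rC(\A)\le\kappa_m\rR(\A)$. Here $\kappa_m>1$, and equality holds for $\A_\circ$.
\end{enumerate}
\end{theorem}

\begin{proof}
The polynomial $T$ in Lemma~\ref{lem:plane} satisfies $\|T\|\le\rR(\A)$. The isotropic bound is part (b) of that lemma with $\eta=0$. The other bound follows from part (a) and Lemmas~\ref{lem:crit} and~\ref{lem:h}.

Since $\kappa_{m+1}/\kappa_m=\sqrt2\,m/(m+1)>1$ and $\kappa_8=1$, only the equality in (c) remains. Clearly $\rR(\A_\circ)=1$. At the unit vector
\[
\x_\circ=(1,-i,0,\dots,0)^T/\sqrt2
\]
we have $z=\sqrt2$ and $w=0$. Hence $\nabla f_\circ(\x_\circ)=\frac12z^{m-1}\nabla w=2^{m/2-1}\x_\circ$, and $(\kappa_m,\x_\circ)$ is an eigenpair.
\end{proof}

\begin{example}
For $m=10$ and $n=2$, the extremal form is
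\[
(x_1^2+x_2^2)(x_1^8-28x_1^6x_2^2+70x_1^4x_2^4-28x_1^2x_2^6+x_2^8).
\]
It has eight classes of real eigenpairs, all on the ring of radius $1$. The eigenvectors $(1,\pm i)^T/\sqrt2$ have eigenvalue $8/5$. Table~\ref{tab:const} lists the constants for other orders.
\end{example}

\begin{table}[htbp]
\centering
\caption{Upper bounds for $\rC(\A)/\rR(\A)$, rounded to two decimals.}
\label{tab:const}
\footnotesize
\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|c|}\hline
$m$&3&4&5&6&7&8&9&10&11&12\\\hline
Complexification&1.41&2&2.83&4&5.66&8&11.31&16&22.63&32\\\hline
Sharp bound&1&1&1&1&1&1&1.26&1.6&2.06&2.67\\\hline
\end{tabular}
\end{table}

\begin{example}
The normalization in Definition~\ref{def:evp} matters. For $t=\cosh2b>1$, the form $x_1^4-x_2^4+2x_1^2x_2^2/t$ has $\rR=1$ and restricts to $T(\theta)=\cos2\theta+\sin^2(2\theta)/(2t)$. Here $T'(ib)=0$ and $T(ib)=(t+1/t)/2=R(b)$, so Lemma~\ref{lem:crit} is exact for $m=4$. Under the normalization $\x^T\x=1$ used for E-eigenvalues \cite{Qi05}, the eigenvalue would be $T(ib)$, which is unbounded as $t\to\infty$.
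\end{example}

\subsection{Consequences}

For even order, nonreal eigenrings beyond $\rR$ are controlled by the spread of the real eigenvalues.

\begin{corollary}\label{cor:even}
Let $m$ be even and $\A\in\Sym$, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme values of $f$ on $\Sigma$. Then
\[
\rC(\A)\le\max\left\{\rR(\A),\ \kappa_m\,\frac{\lambda_{\max}-\lambda_{\min}}2\right\}.
\]
Equality is attained for every prescribed $\lambda_{\min}\le\lambda_{\max}$. In particular, $\rC=\rR$ for all positive semidefinite tensors in $\Sym$ (those with $\lambda_{\min}\ge0$) if and only if $m\le10$.
\end{corollary}

\begin{proof}
Write $\lambda_{\max}=\eta+\delta$ and $\lambda_{\min}=\eta-\delta$, so that $\rR(\A)=|\eta|+\delta$. In Lemma~\ref{lem:plane} we have $\|T-\eta\|\le\delta$, which settles the isotropic case. For other nonreal eigenpairs, apply Lemmas~\ref{lem:crit} and~\ref{lem:h} to $T-\eta\in\mathcal{T}_m$. This gives
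\[
|\lambda|\le H(u)\equiv\frac{|\eta|}{\cosh^pu}+\delta h(u).
\]
By (\ref{eq:hprime}), the sign of $H'(u)$ is that of
\[
\delta\,\frac{p-1}{p+1}\cdot\frac{\sinh((p-3)u)}{\sinh u}-|\eta|.
\]
Now $p$ is a positive integer. This expression is nonpositive if $p\le3$, so that $H(u)\le H(0)=\rR(\A)$. It is nondecreasing in $u$ if $p\ge4$, so that $H(u)$ is at most the larger of $H(0)$ and $H(\infty)=\delta\kappa_m$.

The form $\eta(\x^T\x)^{m/2}+\delta f_\circ(\x)$ has the prescribed extreme values and the eigenpair $(\delta\kappa_m,\x_\circ)$, so it gives equality. For a positive semidefinite tensor, $\delta\le\rR(\A)/2$, with equality when $\lambda_{\min}=0$. The last claim follows because $\kappa_{10}<2<\kappa_{12}$.
\end{proof}

Beyond order eight, one should not expect a simple criterion for $\rC=\rR$. To see this, we combine $\A_\circ$ with the clique reduction commonly used for spectral norms \cite{HiLi13}.

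\begin{corollary}
For each fixed $m\ge9$, it is NP-hard to decide whether $\rC(\A)=\rR(\A)$, given $n$ and a tensor $\A\in\Sym$ with rational entries.
\end{corollary}

\begin{proof}
Consider a graph with edge set $E$ and clique number $\omega$. By the Motzkin--Straus theorem \cite{MoSt65}, the maximum of $\sum_{\{i,j\}\in E}y_i^2y_j^2$ on the real unit sphere is $(1-1/\omega)/2$. Multiply this form by $y_0^{m-4}$, where $y_0$ is a new variable, and call the resulting tensor $\mathcal{G}$. Then
\[
\rR(\mathcal{G})=a_m(1-1/\omega),\qquad a_m=8m^{-2}(1-4/m)^{m/2-2}.
\]
The entries of $\mathcal{G}$ are nonnegative, so each eigenpair satisfies $|\lambda|=|\y^\dagger\mathcal{G}\y^{m-1}|\le\mathcal{G}|\y|^m$. Hence $\rC(\mathcal{G})=\rR(\mathcal{G})$.

Given an integer $\ell\ge2$, we can compute in polynomial time a rational $t$ with
\[
a_m\left(1-\frac1{\ell-1}\right)<t\kappa_m<a_m\left(1-\frac1\ell\right).
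\]
Let $\A$ be the sum of $\mathcal{G}$ and $t\A_\circ$ in disjoint variables. An eigenvector of a summand extends by zeros to an eigenvector of $\A$. Conversely, a nonzero block $\y$ of an eigenvector of $\A$ normalizes to an eigenvector of a summand, with eigenvalue $\lambda/\|\y\|^{m-2}$. Therefore
\[
\rR(\A)=\max\{\rR(\mathcal{G}),t\},\qquad
\rC(\A)=\max\{\rR(\mathcal{G}),t\kappa_m\}.
\]
Since $\kappa_m>1$, these agree exactly when $\omega\ge\ell$.
\end{proof}

\section{Complex shifted power method}

Algorithm~\ref{alg:c} states complex SS-HOPM.\footnote{The version in \cite{KoMa11} initializes $\lambda_0=\A\x_0^m$. We use the conjugated formula at $k=0$ as well as at later steps.} We prove two results about it. Theorem~\ref{thm:fp} shows that stability decides whether a nondegenerate eigenpair can be found. Theorem~\ref{thm:dom} applies this to the outermost ring. Openness and measure of sets of starting vectors refer to $\Sigma_\C$. A run that encounters a zero denominator is counted as not converging.

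\begin{algorithm}
\caption{Complex SS-HOPM \cite{KoMa11}}\label{alg:c}
\begin{algorithmic}[1]
\Require $\A\in\Sym$, a shift $\alpha\in\C$, and $\x_0\in\Sigma_\C$
\For{$k=0,1,\dots$}
\State $\lambda_k\gets\x_k^\dagger\A\x_k^{m-1}$
\State $\hat\x_{k+1}\gets(\A\x_k^{m-1}+\alpha\x_k)/(\lambda_k+\alpha)$
\State $\x_{k+1}\gets\hat\x_{k+1}/\|\hat\x_{k+1}\|$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Fixed point analysis}

For $\y\in\Sigma_\C$, define
\[
\Lambda(\y)=\y^\dagger\A\y^{m-1}\quad\text{and}\quad r(\y)=\A\y^{m-1}-\Lambda(\y)\y,
\]
so that $\y^\dagger r(\y)=0$. One step of the algorithm is the map
\begin{equation}\label{eq:phi}
\phi(\y)=\frac{\hat\y}{\|\hat\y\|},\qquad \hat\y=\y+\frac{r(\y)}{\Lambda(\y)+\alpha},
\end{equation}
which is smooth on $\Omega=\{\y\in\Sigma_\C:\Lambda(\y)\ne-\alpha\}$. Its fixed points are the eigenvectors in $\Omega$.

These fixed points are not isolated, so we separate the phase from the other coordinates. Near the circle of eigenvectors equivalent to $(\lambda,\x)$, write
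\[
\y=e^{i\varphi}\frac{\x+\U\vv}{\sqrt{1+\|\vv\|^2}},\qquad \vv\in\C^{n-1}.
\]
With $\B=\A\x^{m-2}$ and $C=C(\lambda,\x)$, expansion at $\vv=0$ gives
\begin{equation}\label{eq:r}
\begin{aligned}
\Lambda(\y)&=e^{i(m-2)\varphi}\bigl(\lambda+(m-1)\x^\dagger\B\U\vv\bigr)+O(\|\vv\|^2),\\
r(\y)&=e^{i(m-1)\varphi}\,\U C\vv+O(\|\vv\|^2).
\end{aligned}
\end{equation}
Put $\zeta(\varphi)=\lambda+e^{-i(m-2)\varphi}\alpha$. Locally uniformly where $\zeta(\varphi)\ne0$, the map $\phi$ takes the form
\begin{equation}\label{eq:local}
\varphi_+=\varphi+O(\|\vv\|^2),\qquad
\vv_+=J(\varphi)\vv+O(\|\vv\|^2),\qquad
J(\varphi)=\I+\frac{C}{\zeta(\varphi)}.
\end{equation}

\begin{theorem}\label{thm:fp}
Let $(\lambda,\x)$ be a nondegenerate eigenpair of $\A\in\Sym$. Let $X_\alpha$ be the set of starting vectors for which Algorithm~\ref{alg:c} converges to a vector of the form $e^{i\varphi}\x$.
\begin{enumerate}
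\item[(a)] Suppose the pair is stable, and choose $\xi\in\C$ with $|\xi|=1$ and $\re(\bar\xi c_j)<0$ for all $j$. If
\begin{equation}\label{eq:shift}
|\alpha|>|\lambda|\quad\text{and}\quad
|\alpha|>\max_j\frac{|\lambda+c_j|^2-|\lambda|^2}{2\,|\re(\bar\xi c_j)|},
\end{equation}
then $X_\alpha$ contains a nonempty open set on which convergence is geometric.
\item[(b)] Suppose the pair is unstable. Then $X_\alpha$ has measure zero for every $\alpha\ne0$. The same holds for $\alpha=0$ if $\A\x^{m-2}$ is nonsingular.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The number $\xi$ exists because a line separates $0$ from the convex hull of the $c_j$. Choose $\varphi_0$ so that $\zeta=\zeta(\varphi_0)=\lambda+|\alpha|\xi$. By (\ref{eq:shift}), $\zeta\ne0$ and
\[
|\zeta+c_j|^2-|\zeta|^2=|\lambda+c_j|^2-|\lambda|^2+2|\alpha|\re(\bar\xi c_j)<0.
\]
Thus $J(\varphi_0)$ has spectral radius less than $1$. Choose a norm for $\vv$ in which $\|J(\varphi_0)\|<\sigma<1$. By (\ref{eq:local}), there are $\epsilon>0$ and $K\ge1$ such that
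\[
\|\vv_+\|\le\sigma\|\vv\|\quad\text{and}\quad|\varphi_+-\varphi|\le K\|\vv\|
\]
whenever $|\varphi-\varphi_0|<\epsilon$ and $\|\vv\|<\epsilon$. The open set $|\varphi-\varphi_0|+K\|\vv\|/(1-\sigma)<\epsilon$ is therefore mapped into itself. On it, $\vv_k\to0$ and $\varphi_k$ converges, both geometrically.

(b) We first show that preimages of null sets under $\phi$ are null. Identify $\C^n$ with $\R^{2n}$. On $\Omega$ we have $\phi=P/\|P\|$ for the real polynomial map
\[
P(\y)=\overline{(\Lambda(\y)+\alpha)}\,(\A\y^{m-1}+\alpha\y).
\]
Consider the real linear map that sends $\y$ to $P(\y)$ and agrees with $P'(\y)$ on the tangent space of the sphere. Its determinant is a polynomial in the real coordinates of $\y\in\Sigma_\C$. On $\Omega$, it vanishes exactly where $\phi'(\y)$ is singular. By (\ref{eq:local}), it is nonzero at $e^{i\varphi}\x$ provided
\[
\zeta(\varphi)\notin\{0,-c_1,\dots,-c_{n-1}\}.
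\]
Such a $\varphi$ exists if $\alpha\ne0$, since $\zeta$ then traces a circle. It also exists if $\alpha=0$ and $\A\x^{m-2}$ is nonsingular, by (\ref{eq:cj}). The sphere is connected, so the polynomial vanishes only on a null subset of it. Hence $\phi$ is a local diffeomorphism at almost every point of $\Omega$, which proves the claim.

Next consider a limit $e^{i\varphi}\x\in\Omega$. Since $0$ is a convex combination of the $c_j$, some $j$ has $\re(c_j/\zeta(\varphi))\ge0$. As $c_j\ne0$, this gives $|1+c_j/\zeta(\varphi)|>1$, so Lemma~\ref{lem:trap} applies. The interiors of countably many of the resulting neighborhoods cover all such limits. An orbit converging to one of these limits eventually stays in one neighborhood. Its starting vector therefore lies in a countable union of iterated preimages of null sets, which is null.

Finally, we rule out a limit $e^{i\varphi}\x\notin\Omega$. Recall that $\arccos|\y^\dagger\y'|$ is a metric on complex lines, and let $\delta_k=\arccos|\x^\dagger\x_k|$. Along an orbit with such a limit, $\delta_k\to0$ and $\lambda_k+\alpha\to0$. Also $\delta_k>0$, since otherwise $\x_k$ would be a fixed point in $\Omega$. Because $C$ is nonsingular, (\ref{eq:r}) shows that $\|r(\x_k)\|/\delta_k$ is bounded away from zero for large $k$. By (\ref{eq:phi}), the distance from $\x_k$ to $\x_{k+1}$ is then
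\[
\arctan\frac{\|r(\x_k)\|}{|\lambda_k+\alpha|}\ge3\delta_k
\]
for large $k$. The triangle inequality gives $\delta_{k+1}\ge2\delta_k$, a contradiction.
\end{proof}

\begin{example}
The tensor of Kofidis and Regalia \cite{KoRe02} studied in \cite{KoMa11} has $m=4$ and $n=3$. It has six stable real eigenpairs, five unstable real eigenpairs, and two conjugate nonreal eigenpairs with $\lambda=0.6694$. From the first nonreal eigenvector tabulated in \cite{KoMa11}, we obtain
\[
c_1\approx0.01+0.21i\quad\text{and}\quad c_2\approx-1.44-0.08i.
\]
This pair is stable, and (\ref{eq:shift}) holds with $\xi=e^{-i\pi/4}$ and $|\alpha|=2$. The seven rings found in the complex experiments of \cite{KoMa11} are thus exactly the stable ones.
\end{example}

\begin{example}
In contrast to the real method, there may be no shift that gives convergence from every start. Let $m$ be even, $n=2$, and $f=\frac12(z^m+w^m)$, with $z,w$ as in (\ref{eq:f0}). In these coordinates, $\x\mapsto\A\x^{m-1}$ is $(z,w)\mapsto(w^{m-1},z^{m-1})$. Choose $\chi$ with $\chi^{m(m-2)}=-1$. The real plane $(z,w)=(\chi^{m-1}s,\chi t)$, $s,t\in\R$, is mapped to itself by $(s,t)\mapsto(t^{m-1},-s^{m-1})$. It contains no eigenvector, since one would satisfy $s^m+t^m=0$; compare \cite[Example~2.4]{CaSt13}. Hermitian inner products are real on this plane, so for real $\alpha$ the iterates never leave it. For complex $\alpha$, multiply the plane by $e^{i\varphi}$, where $e^{-i(m-2)\varphi}\alpha$ is real.
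\end{example}

\subsection{Finding a dominant eigenpair}

The matrix power method finds a dominant eigenpair of almost every symmetric matrix. To decide when the tensor method can do so, we first exclude some degenerate cases.

\begin{lemma}\label{lem:generic}
Almost every $\A\in\Sym$ has the following properties.
\begin{enumerate}
\item[(a)] Every real eigenpair is nondegenerate.
\item[(b)] If $m\ge5$, no eigenpair is isotropic.
\item[(c)] If $m\ge5$ and $n\le3$, every nonreal eigenpair is stable.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a unit vector $\x$ and a linear form $\ell$ with $\ell(\x)=1$. Consider the map that sends a quadratic form $Q$ to the Hessian of $g=\ell^{m-2}Q$ at $\x$. If this Hessian is zero, Euler's identity shows that $g$ vanishes to third order at $\x$. So does $Q$, whence $Q=0$. The map is therefore a bijection onto the symmetric matrices. In particular, for real $\x$, the linear map $\A\mapsto\B=\A\x^{m-2}$ is onto the real symmetric matrices.

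If $\x$ and $\bar\x$ are independent and $m\ge5$, we may also require $\ell(\bar\x)=0$. The form $\bar g$ with conjugated coefficients then vanishes to third order at $\x$. Thus the real form $g+\bar g$ has the same Hessian there as $g$, and $\A\mapsto\B$ is onto the \emph{complex} symmetric matrices.

We now count real dimensions. In each case, the pairs consisting of a tensor and an offending eigenvector line form a semialgebraic set. It suffices to show that, for each fixed line, the codimension of the offending tensors exceeds the dimension of the family of lines. The projection to $\Sym$ then has positive codimension \cite{BoCoRo98}.

(a) Real lines form a family of dimension $n-1$. The condition $\B\x\in\R\x$ defines a subspace of codimension $n-1$. On it, $\det C$ is a nonzero polynomial, as $\B=\I$ shows.

(b) Isotropic lines form a family of dimension $2n-4$. The condition $\B\x\in\C\x$ defines a subspace of codimension $2n-2$.

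(c) The remaining nonreal lines form a family of dimension $2n-2$, so we need one further nontrivial polynomial condition on that subspace. Since $\x^T\x\ne0$, we can extend $\x$ to a basis that is orthogonal for the bilinear form $\x^T\y$. Every operator that is diagonal in this basis has a symmetric matrix. By (\ref{eq:cj}), all values of $c_1,\dots,c_{n-1}$ therefore occur. If the pair is not stable and $n=2$, then $\det C=0$. If it is not stable and $n=3$, then $c_1$ and $c_2$ lie on a line through $0$, and so
\[
\im\bigl((\operatorname{tr}C)^2\,\overline{\det C}\bigr)=0.
\]
This equation fails for $(c_1,c_2)=(1,2i)$, so it is nontrivial.
\end{proof}

\begin{theorem}\label{thm:dom}
Let $m\ge3$ and $n\ge2$.
\begin{enumerate}
\item[(a)] Suppose $m\le8$ or $n\le3$. For almost every $\A\in\Sym$ there is $\alpha_0$ such that, whenever $|\alpha|>\alpha_0$, Algorithm~\ref{alg:c} converges to a dominant eigenpair from a nonempty open set of starting vectors.
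\item[(b)] Suppose $m\ge9$ and $n\ge4$. There is a nonempty open set of tensors $\A\in\Sym$ such that, for every $\alpha\in\C$, the starting vectors from which Algorithm~\ref{alg:c} converges to a dominant eigenpair form a set of measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\A\neq0$ have the properties in Lemma~\ref{lem:generic}, and take a dominant eigenpair. If it is real, its real representative maximizes or minimizes $f$ on $\Sigma$. Then $C$ is semidefinite by the second-order necessary condition. It is also nonsingular, so the pair is stable. If the pair is nonreal, then $m\ge9$ by Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:generic}(b). Hence $n\le3$, and the pair is stable by Lemma~\ref{lem:generic}(c). In both cases Theorem~\ref{thm:fp}(a) applies.

(b) We perturb $\A_\circ$. By Theorem~\ref{thm:main}, its dominant eigenvectors are isotropic. They are supported on the first two coordinates because $\lambda\ne0$. Up to phase, they are therefore $\x_\circ$ and $\bar\x_\circ$.

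The Laplacian of $f_\circ$ is $4\partial_z\partial_wf_\circ=2(m-1)(z^{m-2}+w^{m-2})$, so $\A_\circ\x_\circ^{m-2}$ has trace $2\kappa_m$. This matrix is zero outside its leading $2\times2$ block and has the eigenvalue $\kappa_m$. Its spectrum is thus $\kappa_m,\kappa_m,0,\dots,0$, and (\ref{eq:cj}) gives
\[
c_1=(m-2)\kappa_m,\qquad c_2=\dots=c_{n-1}=-\kappa_m .
\]

With $\U$ chosen for $\x_\circ$, the line through $\x_\circ+\U\vv$ is an eigenvector line of $\A$ exactly when
\[
\U^\dagger\A(\x_\circ+\U\vv)^{m-1}-\bigl(\x_\circ^\dagger\A(\x_\circ+\U\vv)^{m-1}\bigr)\vv=0.
\]
At $(\A,\vv)=(\A_\circ,0)$, the Jacobian in $\vv$ is the nonsingular matrix $C(\kappa_m,\x_\circ)$. By the implicit function theorem, every $\A$ near $\A_\circ$ has exactly one eigenvector line in a fixed small neighborhood of $\C\x_\circ$. It has a continuous unit representative $\x(\A)$. Its conjugate gives the only eigenvector line in the conjugate neighborhood.

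For all $\A$ in some open neighborhood $\mathcal{N}$ of $\A_\circ$, every dominant eigenvector lies on one of these two lines. Otherwise there would be tensors $\A_j\to\A_\circ$ with dominant eigenvectors outside both neighborhoods. The eigenvalue of $\x(\A_j)$ tends to $\kappa_m$. A subsequence of those dominant eigenvectors would thus converge to an eigenvector of $\A_\circ$ with $|\lambda|\ge\kappa_m$ on a third line, which is impossible.

Now consider the real form
\[
f_\circ(\x)+\epsilon\,\frac{z^{m-2}-w^{m-2}}{2i}\,(x_3^2-x_4^2-\dots-x_n^2),
\]
with $\epsilon>0$ so small that its tensor lies in $\mathcal{N}$. It still has the eigenpair $(\kappa_m,\x_\circ)$. The Hessian there changes only in the diagonal entries $3,\dots,n$, and the eigenvalues of $C$ become
\[
c_1=(m-2)\kappa_m,\qquad c_2=-(1+i\epsilon)\kappa_m,\qquad
c_3=\dots=c_{n-1}=-(1-i\epsilon)\kappa_m .
\]
None is zero, and $0$ is interior to their convex hull. Moreover, $\A\x_\circ^{m-2}$ is nonsingular by (\ref{eq:cj}). These three properties persist at $\x(\A)$ and its conjugate for all nearby tensors. Theorem~\ref{thm:fp}(b) then applies to both classes, for every $\alpha\in\C$.
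\end{proof}

\section{Conclusions}

One property of real symmetric matrices, that the spectral radius is attained by a real eigenvector, holds for all real symmetric tensors exactly through order eight. For positive semidefinite tensors it holds through order ten. For $m\ge9$, the outermost eigenring can exceed the real spectral norm by the factor $2^{m/2-1}/m$ and by no more. In dimension four and above, order eight is also the last order in which complex SS-HOPM can find a dominant eigenpair of almost every tensor.

Our convergence guarantee is local, and several questions remain. For a generic tensor and a large shift, does complex SS-HOPM converge from almost every starting vector? How many eigenrings can lie outside all the real ones? How likely is a random tensor of high order to have such a ring?

\end{document}
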